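# A finiteness principle for residual variance estimation under heteroscedastic noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the average noise variance from $M$ independent responses at arbitrary distinct points of $\mathbb R^d$. The regression function is Hölder of any order $\gamma>0$, and the noise has bounded fourth moments but otherwise unrestricted variances. For every design, the smallest worst-case bias is determined, up to constants depending only on $d$ and $\gamma$, by disjoint groups of boundedly many points. This order is attained by a sum of at most $2M+1$ products of linear forms, each involving boundedly many responses. The corresponding quantity, plus $M^{-1/2}$, is the order of the minimax root mean squared error if $\gamma\le1$, if the points are $M^{-1/(6\gamma)}$-separated, or if the means may depart from a Hölder function by $M^{-1/4}$ in fourth power mean. For $\gamma=2$ we give designs on which the rate depends on whether six points lie on a conic, and on which every nonnegative quadratic estimator loses a power of $M$.

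*AMS subject classification:* 62G05, 62G20, 62C20

*Keywords:* Residual variance estimation; Heteroscedastic noise; Nearest neighbors; Minimax risk; Whitney extension

## 1. Introduction

Let $x_1,\dots,x_M$ be distinct points of $\mathbb R^d$ and suppose that we observe
$$Y_i=m(x_i)+r_i, \tag{1}$$
where $m$ is Hölder of order $\gamma$ and the $r_i$ are independent and centered. No relation between their variances is assumed. The quantity of interest is the residual variance
$$V_M=\frac1M\sum_{i=1}^M E[r_i^2],$$
the least mean squared error with which a function of the covariate can predict the responses.

Liitiäinen, Corona and Lendasse [1] studied this problem in a setting that admits deterministic covariates. The simplest form of their estimator, due to Evans and Jones [2], is
$$\frac1M\sum_{i=1}^M(Y_i-Y_{N[i,1]})(Y_i-Y_{N[i,2]}), \tag{2}$$
where $N[i,j]$ indexes the $j$th nearest neighbor of $x_i$. They bounded its bias by the nearest neighbor distances of the sample and obtained the rate $M^{-1/2}$ for Lipschitz $m$ and $d\le4$. Such a bound raises a question about the sample itself. Given these particular points, how well can $V_M$ be estimated, and by what statistic?

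The lower bounds known to us concern regular grids or i.i.d. designs. Difference-based and residual-based methods are studied in [3–5], and on a grid the optimal rate is $M^{-1/2}+M^{-2\gamma/d}$ [6,7]. For i.i.d. covariates there are nearest neighbor estimators [8,9], semiparametric lower bounds [10] and cross-fitted products of residuals [11]. When the variance is constant, the close pairs in a random design permit faster rates than a grid does [12]. The exponent for $\gamma>1$ was recently identified by Aronow and Lopatto [13], and the upper bound was also obtained by Dobriban et al. [14]. Arbitrary designs with unrestricted variances are treated in [15,16], but for linear models, where there is no approximation error. What is missing is an analogue of the modulus of continuity that describes, for each design, the estimation of linear functionals of $m$ [17].

In this paper we construct such a modulus. There is an integer $k=k(d,\gamma)$ for which
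$$\inf_{\hat V}\ \sup\,|E\hat V-V_M|\ \asymp\ \frac1M\max\sum_\alpha\omega(S_\alpha) \tag{3}$$
for every design. The maximum runs over disjoint sets of at most $k$ points. The number $\omega(S)$ measures how much signal on $S$ can be mistaken for noise. The infimum runs over all estimators, and its order is attained by a statistic with the product structure of (2). No logarithmic factor is lost, and integer $\gamma$ is included.

The modulus also gives the root mean squared error for every design if (1) is allowed to fail by $M^{-1/4}$. When (1) holds exactly, it does so for $\gamma\le1$ and, for larger $\gamma$, under a separation condition. For the remaining designs we determine the bias but only bracket the mean squared error.

The main step is a decomposition theorem for diagonal bilinear forms, proved in Section 3. It uses Fefferman's finiteness principle for Whitney's extension problem [18–20]. That principle says that smoothness can be *checked* on small sets. We show that the worst confusion between signal and noise can be *built* from small sets.

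## 2. Residual variance estimation by products

### 2.1. The model

Let $q=\lceil\gamma\rceil-1$, and let $\mathcal H$ be the unit ball of the norm
$$\|m\|_\gamma=\sum_{|\alpha|\le q}\sup_x|\partial^\alpha m(x)|+\sum_{|\alpha|=q}\sup_{x\ne y}\frac{|\partial^\alpha m(x)-\partial^\alpha m(y)|}{\|x-y\|^{\gamma-q}}$$
on $\mathbb R^d$. Throughout, $M\ge2$. Constants, including those implied by $\lesssim$ and $\asymp$, depend only on $d$ and $\gamma$ unless stated otherwise.

As in approximately linear models [21], we allow small departures from (1). For a *tolerance* $s\in[0,1]^M$ put
$$F_s=\{f\in\mathbb R^M:\ \text{for some }m\in\mathcal H,\ |f_i-m(x_i)|\le s_i\text{ for all }i\}.$$
This is a compact, symmetric, convex set with nonempty interior. For $0\le\varepsilon\le1$ let
$$\mathcal S_\varepsilon=\Big\{s\in[0,1]^M:\ \frac1M\sum_is_i^4\le\varepsilon^4\Big\}.$$
Our assumptions are the following.

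(A1) $Y_i=f_i+r_i$, where the $r_i$ are independent, $E[r_i]=0$ and $E[r_i^4]\le1$.

(A2) $f\in F_s$ for some $s\in\mathcal S_\varepsilon$.

The case $\varepsilon=0$ is model (1). The minimax bias and the minimax risk of the design are
$$b_\varepsilon=\inf_{\hat V}\sup|E\hat V-V_M|,\qquad R_\varepsilon=\inf_{\hat V}\sup E[(\hat V-V_M)^2]^{1/2}.$$
The suprema are over all distributions satisfying (A1) and (A2). Estimators may depend on the design, $\gamma$ and $\varepsilon$.

### 2.2. Product estimators and the obstruction to them

A *product estimator of width $k$* is a statistic
$$\hat V=\frac1M\sum_{t=1}^T\langle u^t,Y\rangle\langle v^t,Y\rangle,\qquad\text{where }\sum_{t=1}^Tu^t_iv^t_i=1\text{ for all }i, \tag{4}$$
and each $u^t$ and $v^t$ has at most $k$ nonzero entries. The statistic (2) has width two. The constraint in (4) gives every $Y_i^2$ the coefficient $1/M$, so the bias does not depend on the noise:
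$$E\hat V-V_M=\frac1M\sum_t\langle u^t,f\rangle\langle v^t,f\rangle. \tag{5}$$

To see what limits any estimator, suppose that $Y_i=\pm\frac12$. Then $V_M=\frac14-\frac1M\sum f_i^2$, while the likelihood contains the products $f_if_j$ only for $i\ne j$. Two random signals with the same mixed moments and different sums of squares should therefore be hard to distinguish.

**Definition 2.1.** For $S\subset\{1,\dots,M\}$ let
$$\omega_s(S)=\sup\sum_{i\in S}\big(E[U_i^2]-E[U_i'^2]\big).$$
The supremum is over random vectors $U,U'$ that take finitely many values in $F_s$, vanish outside $S$, and satisfy $E[U_iU_j]=E[U_i'U_j']$ for $i\ne j$. Given $k$, put
$$\Omega_\varepsilon=\frac1M\sup\sum_\alpha\omega_s(S_\alpha),$$
where the supremum is over $s\in\mathcal S_\varepsilon$ and families of disjoint sets with $|S_\alpha|\le k$.

### 2.3. Optimality properties

**Theorem 2.2.** *For every $d\ge1$ and $\gamma>0$ there is an integer $k=k(d,\gamma)$ such that the following hold for every design of distinct points and every $\varepsilon\in[0,1]$.*

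*(a) $b_\varepsilon\asymp\Omega_\varepsilon$. This order is attained by a product estimator of width $k$ with $T\le2M+1$.*

*(b) If $\varepsilon\ge M^{-1/4}$, then $R_\varepsilon\asymp\Omega_\varepsilon$, and the same estimator attains this order.*

From now on $k$ is this integer. Singletons show that $\Omega_\varepsilon\ge\varepsilon^2$, so the parametric term $M^{-1/2}$ is already contained in part (b).

To describe the risk in the exact model, put
$$\eta_i=\min\{1,\|x_i-x_{N[i,1]}\|\}^\gamma,\qquad\kappa=\max\Big\{|I|:\ \sum_{i\in I}\eta_i^4\le1\Big\}.$$
Ties between neighbors are broken arbitrarily. The number $\kappa$ is large when many points are nearly replicated. Let $n_j$ count the dyadic cubes of side $2^{-j}$ that contain a design point, and set
$$G(\ell)=\frac1M\sum_{j\ge0}2^{-2\gamma j}\min\{n_j,\ell\}.$$

**Theorem 2.3.** *For every design of distinct points,*
$$\frac1M\sum_i\eta_i^2\lesssim\Omega_0\lesssim G(M),\qquad M^{-1/2}+\Omega_0\lesssim R_0\lesssim M^{-1/2}+\Omega_0+G(\kappa). \tag{6}$$
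*Moreover, $R_0\asymp M^{-1/2}+\Omega_0$ in each of the following cases.*

*(a) $\gamma\le1$. In this case $\Omega_0\asymp\frac1M\sum_i\eta_i^2$.*

*(b) $\min_i\eta_i\ge M^{-1/6}$.*

*(c) The design lies in $[0,1]^d$, and either $d\le4\gamma$, or $d>4\gamma$ and $\min_i\eta_i\ge M^{-d/(6d-8\gamma)}$.*

The average in (a) is the empirical moment $\delta_{M,1,2\gamma}$ of [1]. For $d>4\gamma$, the separation required in (c) is smaller than the grid spacing $M^{-1/d}$ by a power of $M$.

For the random covariates considered in [1] we obtain the following.

**Corollary 2.4.** *Let $(X_i,Y_i)$ be independent pairs, not necessarily identically distributed, with almost surely distinct covariates. Suppose that $E[Y_i|X_i]=m(X_i)$ with $m\in\mathcal H$, that $E[r_i^4|X_i]\le1$, and that $\sup_iE\|X_i\|^\beta\le c_1$ for some $\beta>d$. Then a product estimator of width $k$, with coefficients depending on the covariates, satisfies*
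$$E[(\hat V-V_M)^2]^{1/2}\le C(d,\gamma,\beta,c_1)\,(M^{-1/2}+M^{-2\gamma/d}).$$

For $\gamma=2$ this gives the rate $M^{-1/2}$ up to dimension eight with more than $d$ moments. The corresponding result of [1] reaches dimension four with more than $2d$ moments. Grids show that the rate in the corollary cannot be improved.

For $\gamma>1$, distances no longer suffice to determine the risk. Fix a set $Z=\{z_1,\dots,z_\ell\}\subset B(0,1/8)$. For $h,t\in(0,1]$ and $n\ge3(q+1)$, consider the design
$$\{h(g+tz):\ g\in\{1,\dots,n\}^d,\ z\in Z\}. \tag{7}$$
For $e\in\{0,\dots,q\}$ let $L_e\subset\mathbb R^\ell$ consist of the restrictions to $Z$ of polynomials of degree at most $e$. Put $L_\gamma=\mathbb R^\ell$. Let $\mathcal K_\nu$ be the span of the matrices $uv^T$ with $u\in L_e$, $v\in L_{e'}$ and $e+e'\le\nu$. Define $\nu(Z)$ as the least $\nu$ for which $\mathcal K_\nu$ contains a diagonal matrix with nonzero trace.

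**Theorem 2.5.** *For the design (7), with constants that may also depend on $Z$,*
$$R_0\asymp M^{-1/2}+h^{2\gamma}t^{\nu(Z)}.$$

**Example 2.6.** Let $\gamma=2$ and let $Z$ consist of six coplanar points, no three of them collinear. If the points do not lie on a conic, then $\nu(Z)=4$. If $Z$ is a rescaled copy of
$$\{(y,y^2):\ y=0,1,2,3,4,6\},$$
then $\nu(Z)=3$. For this pattern, every estimator $Y^TAY/M$ with $A$ positive semidefinite has worst-case bias at least $ch^4t^2$. These claims are proved in Appendix A.6.

Take $d=16$ and $h=t=1/n$. On the parabola the minimax rate is $M^{-7/16}$, and no sum of squared differences or squared linear residuals does better than $M^{-3/8}$. Moving one point of $Z$ off the parabola within its plane, by any small fixed amount, changes the minimax rate to $M^{-1/2}$.

## 3. Some properties of diagonal forms

### 3.1. Consequences of Fefferman's theorem

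For a function $g$ and a vector $u$, write $\langle u,g\rangle=\sum u_ig(x_i)$ and $gu=(g(x_i)u_i)_i$. The coordinate vectors are $\mathbf e_i$. The support function of $F_s$ is
$$N_s(u)=\sup_{m\in\mathcal H}\langle u,m\rangle+\sum_is_i|u_i|.$$
For $a\in\mathbb R^M$ define
$$a(u,v)=\sum_ia_iu_iv_i,\qquad\|a\|_s=\max_{N_s(u),N_s(v)\le1}|a(u,v)|,\qquad W(s)=\max_{\|a\|_s\le1}\sum_ia_i.$$
Since $N_s(\mathbf e_i)\le2$, we have $|a_i|\le4\|a\|_s$. A rescaled bump function centered at $x_i$ shows that
$$\eta_i\mathbf e_i\in CF_0. \tag{8}$$

We use the following theorem of Fefferman [18,19], as stated in [20, Theorem 1.1], with the modulus of continuity $t^{\gamma-q}$.

**Theorem 3.1 (Fefferman).** *There are $k_0,C_0\ge1$, depending only on $d$ and $\gamma$, with the following property. If $f\in\mathbb R^M$ agrees, on every set of at most $k_0$ indices, with some element of $F_s$, then $f\in C_0F_s$.*

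Call a vector *short* if it has at most $k_0$ nonzero entries. Define $\|a\|_s'$ in the same way as $\|a\|_s$, using short $u$ and $v$ only.

**Lemma 3.2.** *(i) $\|a\|_s\le C_0^2\|a\|_s'$.*

*(ii) If the vectors $f^\alpha\in F_s$ have disjoint supports, then $\sum f^\alpha\in C_0k_0F_s$.*

*(iii) If $\|a^\alpha\|_s\le1$ and no index lies in more than $\ell$ of the supports, then $\|\sum a^\alpha\|_s\le C_0^2k_0\ell$.*

**Proof.** Let $K$ be the convex hull of the short vectors with $N_s(u)\le1$. If $f$ belongs to the polar of $K$, then its restriction to any set of at most $k_0$ indices belongs to the corresponding projection of $F_s$. Hence $f\in C_0F_s$. Taking polars gives $\{N_s\le1\}\subset C_0K$, which proves (i).

A set of $k_0$ indices meets at most $k_0$ supports in (ii), and at most $k_0\ell$ in (iii). These claims now follow from Theorem 3.1 and from (i), respectively. □

### 3.2. How many disjoint regions can carry a large form?

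Let $p=\binom{d+q}{q}$ be the dimension of the space $\mathcal P$ of polynomials of degree at most $q$. Let $T_zm\in\mathcal P$ be the Taylor polynomial of $m$ at $z$, and put
$$N_s^z(u)=\sup_{m\in\mathcal H}\langle u,m-T_zm\rangle+\sum_is_i|u_i|.$$
If $u$ annihilates $\mathcal P$, then $N_s^z(u)=N_s(u)$.

The next lemma uses the device behind (2) and [11]: the two factors are corrected with disjoint sets of observations. It is also an analytic relative of the rank bound of Croot, Lev and Pach [22].

**Lemma 3.3.** *Let $\|a\|_s\le1$ and $z\in\mathbb R^d$. Let $S_1,\dots,S_{2p+1}$ be disjoint index sets. Suppose that $u^j,v^j$ are supported on $S_j$ and that $N_s^z(u^j),N_s^z(v^j)\le1$. Then $|a(u^j,v^j)|\le(p+1)^2$ for some $j$.*

**Proof.** Every finite family in a $p$-dimensional space has a subfamily of at most $p$ members that generates all the others with coefficients in $[-1,1]$. To see this, choose from the family a basis of its span with maximal volume, and apply Cramer's rule.

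Regard the $u^j$ as functionals on $\mathcal P$, and let $J$ index such a subfamily. Do the same for the $v^j$ with $j\notin J$, obtaining $J'$. Some index $j$ lies outside $J\cup J'$. For suitable $|c_l|,|c_l'|\le1$, the vectors
$$u=u^j-\sum_{l\in J}c_lu^l,\qquad v=v^j-\sum_{l\in J'}c_l'v^l$$
annihilate $\mathcal P$. Thus $N_s(u),N_s(v)\le p+1$. Their supports overlap only in $S_j$, so $a(u,v)=a(u^j,v^j)$. □

**Lemma 3.4.** *If $\|a\|_s\le1$, then every index set $J$ satisfies*
$$\sum_{i\in J}|a_i|\lesssim M\,G(|J|)+\sum_is_i^2.$$

**Proof.** Consider a cube of side $2^{-j}$ with center $z$. If $x_i$ lies in the cube and $s_i\le2^{-\gamma j}$, then $N_s^z(\mathbf e_i)\lesssim2^{-\gamma j}$. By Lemma 3.3, at most $2p$ such indices have $|a_i|>C_12^{-2\gamma j}$, for a suitable constant $C_1\ge4$.

Assign to each $i\in J$ with $a_i\ne0$ the least $j$ for which $|a_i|>C_12^{-2\gamma j}$. Then $j\ge1$ and $|a_i|\lesssim2^{-2\gamma j}$. The number of indices assigned to $j$ is at most
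$$\min\{2pn_j,|J|\}+\#\{i:s_i>2^{-\gamma j}\}.$$
Multiply by $2^{-2\gamma j}$ and sum over $j$. □

The regions in Lemma 3.3 need not have comparable sizes. We exploit this through an elementary geometric fact.

**Lemma 3.5.** *For every $n$ there is $k_1=k_1(n,d)$ with the following property. If $E\subset\mathbb R^d$ is finite, $|E|>k_1$ and $w\in\mathbb R^d$, then there are $z\in\mathbb R^d$ and $y_1,\dots,y_n\in E\setminus\{z\}$ such that*
$$\|y_{j+1}-z\|\le\tfrac12\|y_j-z\|\quad(j<n),\qquad\|y_j-z\|\le4\|y_j-w\|\quad(j\le n).$$

**Proof.** Choose an integer $b=b(d)\ge2$ such that any set of diameter $\Delta$ is covered by $b$ sets of diameter at most $\Delta/8$. Put $k_1=2nb^n$ and consider the shells $2^l\le\|y-w\|<2^{l+1}$. If at least $2n$ shells meet $E$, take $z=w$ and one point from every second occupied shell.

Otherwise one shell contains a set $E_1\subset E$ with $|E_1|\ge b^n$. Choose successively $E_{j+1}\subset E_j$ with $|E_{j+1}|\ge|E_j|/b$ and $\operatorname{diam}E_{j+1}\le\frac18\operatorname{diam}E_j$. Take $z\in E_{n+1}$, and let $y_j$ be a point of $E_j$ farthest from $z$. For $j\le n$,
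$$0<\tfrac12\operatorname{diam}E_j\le\|y_j-z\|\le\operatorname{diam}E_j.$$
This gives the first inequality. The second holds because $y_j$ and $z$ lie in the same shell. □

### 3.3. A decomposition into pieces of bounded size

Simply restricting $a$ to a subset can increase $\|a\|_s$ greatly, because entries of opposite sign may cancel in $a(u,v)$. The next theorem shows that these cancellations can be confined to small groups. We set $k=\max\{k_0,k_1(2p+2,d)\}$.

**Theorem 3.6.** *Let $\|a\|_s\le1$. There are balls $Q_1,\dots,Q_M$ and functions $\theta_i\ge0$ supported in $Q_i$, with $\sum_i\theta_i=1$ on the design, such that:*

*(i) no point of $\mathbb R^d$ lies in more than $k$ of the balls;*

*(ii) each $\theta_i$ is nonzero at no more than $k$ design points;*

*(iii) $\|\theta_ia\|_{s'}\lesssim1$ for every tolerance $s'$ that agrees with $s$ at the design points in $Q_i$.*

**Proof.** *Step 1: good balls.* Let $B=B(y,\rho)$ be an open ball with $\rho\le1$, and write $\lambda B=B(y,\lambda\rho)$. Let $\Phi(B)$ consist of the smooth functions supported in $B$ with $|\partial^\alpha\phi|\le\rho^{-|\alpha|}$ for $|\alpha|\le q+1$. Put
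$$N_B(u)=\sup\{\langle u,m\rangle:\ m\in\mathcal H,\ \operatorname{supp}m\subset2B\}+\sum_{x_i\in2B}s_i|u_i|.$$
For a constant $\Lambda$ to be chosen, call $B$ *good* if
$$|(\phi a)(u,v)|\le\Lambda N_B(u)N_B(v)\quad\text{for all }\phi\in\Phi(B)\text{ and all }u,v. \tag{9}$$

Let $\chi_B$ be a rescaled copy of a fixed smooth cutoff with values in $[0,1]$, equal to one on $B$ and supported in $2B$. Then $(\phi a)(u,v)=a(\phi u,\chi_Bv)$.

If $\rho=1$, multiplication by $\phi$ or $\chi_B$ is bounded in $\|\cdot\|_\gamma$. Hence $N_s(\phi u)\lesssim N_B(u)$ and $N_s(\chi_Bv)\lesssim N_B(v)$. All balls of radius one are therefore good when $\Lambda$ is large.

Now let $\rho\le1$, $\|z-y\|\le64\rho$ and $m\in\mathcal H$. On $2B$, Taylor's theorem gives
$$|\partial^\alpha(m-T_zm)|\lesssim\rho^{\gamma-|\alpha|}\qquad(|\alpha|\le q),$$
and the derivatives of order $q$ have Hölder seminorm at most one. By the Leibniz rule, $\phi(m-T_zm)$ and $\chi_B(m-T_zm)$ are bounded in $\|\cdot\|_\gamma$. Both are supported in $2B$, so
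$$N_s^z(\phi u)\le C_2N_B(u),\qquad N_s^z(\chi_Bv)\le C_2N_B(v). \tag{10}$$

Fix $\Lambda\ge C_2^2(p+1)^2$ so large that all balls of radius one are good. We obtain the following statement.

(∗) *Let $B(y_j,\sigma_j)$, $1\le j\le2p+1$, have radii at most one and pairwise disjoint doubles. If some $z$ satisfies $\|z-y_j\|\le64\sigma_j$ for all $j$, then one of the balls is good.*

Indeed, otherwise each ball has a triple $\phi,u,v$ violating (9), normalized so that $N_B(u)=N_B(v)=1$. By (10), the pairs $(\phi u/C_2,\chi_Bv/C_2)$ contradict Lemma 3.3.

*Step 2: the smallest good balls have bounded overlap.* Let $\Delta$ be the least distance between design points. Fix a dyadic number $\rho_0\le\min\{1,\Delta/100\}$. Let $\rho_i$ be the smallest dyadic number in $[\rho_0,1]$ for which $B_i=B(x_i,\rho_i)$ is good, and put $Q_i=4B_i$.

Suppose that a point $w$ lies in more than $k$ of the $Q_i$. Apply Lemma 3.5, with $n=2p+2$, to their centers. We get a point $z$ and centers $y_j=x_{i_j}$ whose distances $t_j=\|y_j-z\|$ satisfy
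$$t_{j+1}\le t_j/2,\qquad t_j\le16\rho_{i_j}.$$
For $j\le2p+1$ let $\sigma_j$ be the dyadic number in $(t_j/64,t_j/32]$. Since $\Delta\le\|y_j-y_{j+1}\|\le\frac32t_j$, we have $\rho_0\le\sigma_j<\rho_{i_j}$. By minimality, none of the balls $B(y_j,\sigma_j)$ is good.

For $j<l$, however, $\|y_j-y_l\|\ge t_j/2>2\sigma_j+2\sigma_l$. The doubles are thus disjoint, which contradicts (∗). This proves (i).

*Step 3: the partition.* Relabel the points so that $\rho_1\le\dots\le\rho_M$. Fix a smooth $\psi$ supported in the open unit ball, with $0\le\psi\le1$ and $\psi(0)=1$. Define
$$\psi_i(x)=\psi\Big(\frac{x-x_i}{\rho_i}\Big),\qquad\theta_i=\psi_i\prod_{j<i}(1-\psi_j).$$
Then $\sum\theta_i=1-\prod(1-\psi_j)$, which equals one on the design. If $\theta_i(x_l)\ne0$, then $l\ge i$ and $x_l\in B_i$, and hence $x_i\in B_l$. By (i), this happens for at most $k$ values of $l$. This proves (ii).

Finally, expand
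$$\theta_i=\sum_{J\subset\{1,\dots,i-1\}}(-1)^{|J|}\phi_J,\qquad\phi_J=\psi_i\prod_{j\in J}\psi_j.$$
By (i), a nonzero $\phi_J$ has at most $k$ factors, and at most $2^k$ of the $\phi_J$ are nonzero at any one point.

For a nonzero $\phi_J$, let $j=\min(J\cup\{i\})$. Every factor has radius at least $\rho_j$, so $\phi_J\in C\Phi(B_j)$. Since $B_j$ meets $B_i$, we have $2B_j\subset Q_i$, and therefore $N_{B_j}\le N_{s'}$. As $B_j$ is good, $\|\phi_Ja\|_{s'}\lesssim1$. Lemma 3.2(iii), applied with $s'$, gives (iii). □

**Corollary 3.7.** *For $s\in\mathcal S_\varepsilon$ we have $W(s)\lesssim M\Omega_\varepsilon$.*

**Proof.** First suppose that $\|a\|_s\le1$ and that $a$ is supported on a set $S$ of size $\ell\le k$. Give $\mathbb R^S$ the norm with unit ball $F_s\cap\mathbb R^S$. Auerbach's lemma provides a basis $g^1,\dots,g^\ell$ in this ball whose dual functionals have norm one. By the Hahn–Banach theorem, these functionals extend to vectors $u^j\in\mathbb R^M$ with $N_s(u^j)\le1$. Hence
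$$\operatorname{diag}(a)=\sum_{j,l}c_{jl}\,g^j(g^l)^T,\qquad c_{jl}=c_{lj}=a(u^j,u^l)\in[-1,1].$$
Draw $(j,l)$ uniformly and set $U=\frac12(g^j+c_{jl}g^l)$ and $U'=\frac12(g^j-c_{jl}g^l)$. Then
$$E[UU^T]-E[U'U'^T]=\ell^{-2}\operatorname{diag}(a),$$
so $\sum a_i\le k^2\omega_s(S)$.

For a general $a$ with $\|a\|_s\le1$, apply this to the pieces $\theta_ia$ of Theorem 3.6. Each support meets fewer than $k^2$ other supports. The pieces can thus be divided into $k^2$ families, each with disjoint supports. Each family contributes at most $CM\Omega_\varepsilon$ to $\sum a_i$. □

## 4. Conclusion

Products of short linear forms attain the optimal order of bias for every design and every Hölder exponent. The least favorable signals can be assembled from independent groups of bounded size. For $\gamma\le1$ the resulting modulus is a moment of the nearest neighbor distances. For smoother functions it depends on algebraic relations among nearby points, and products can do polynomially better than squares.

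Two questions remain. When (1) holds exactly, $\gamma>1$ and many points nearly coincide, the term $G(\kappa)$ in (6) may dominate, and we have not determined the mean squared error in general. Also, our constants are large and the optimal coefficients come from a duality argument. A practical algorithm for computing them is still needed.

## Appendix

### A.1. Auxiliary lemmas

The first lemma uses moment matching, as in [6], and responses with finitely many values, as in [10,13]. Covariance perturbations that are diagonal on the design also appear in [13]. Here the bounded group size makes the two mixtures exactly equal.

**Lemma A.1.** *We have $b_\varepsilon\gtrsim\Omega_\varepsilon$ and $R_\varepsilon\gtrsim M^{-1/2}+\Omega_\varepsilon$.*

**Proof.** Fix distinct $t_0,\dots,t_k\in[-1,1]$. Since $k\ge2$, the Vandermonde system gives numbers $w_l$ with
$$\sum_lw_lt_l^j=\mathbf 1\{j=2\}\qquad(0\le j\le k).$$
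Put $w=\sum|w_l|$.

Take $s\in\mathcal S_\varepsilon$, a set $S$ with $|S|\le k$, and a pair $U,U'$ as in Definition 2.1. Independently draw $l$ with probability $|w_l|/w$. Let $(\xi,\xi')=(t_lU,t_lU')$ if $w_l>0$, and $(\xi,\xi')=(t_lU',t_lU)$ otherwise. For a monomial $\pi$ of degree $j\le k$,
$$E\pi(\xi)-E\pi(\xi')=w^{-1}\mathbf 1\{j=2\}\big(E\pi(U)-E\pi(U')\big).$$
Thus $\xi$ and $\xi'$ have the same multilinear moments of all orders.

Carry out this construction independently on disjoint sets $S_\alpha$. With $c=1/(4C_0k_0)$, put $f=c\sum\xi_\alpha$ and $f'=c\sum\xi_\alpha'$. Both vectors lie in $F_s$ by Lemma 3.2(ii), and their entries lie in $[-\frac12,\frac12]$.

Given the mean vector $f$, let the $Y_i$ be independent with $P(Y_i=\pm\frac12)=\frac12\pm f_i$. Then (A1) holds and the likelihood is multilinear in $f$. The two priors therefore give $Y$ the same law, and every estimator has the same mean under both. The prior means of $V_M=\frac14-\frac1M\sum f_i^2$ differ by
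$$\frac{c^2}{wM}\sum_\alpha\big(E\|U_\alpha\|^2-E\|U_\alpha'\|^2\big).$$
The worst-case bias is at least half of this difference, which proves the first claim.

Clearly $R_\varepsilon\ge b_\varepsilon$. For the term $M^{-1/2}$, take $f=0$ and symmetric noise on $\{-1,0,1\}$ with variance $\frac12$ or $\frac12+\frac14M^{-1/2}$. The two product laws have bounded Kullback–Leibler divergence, so Le Cam's two-point bound applies. □

Write $W_\varepsilon=\sup_{s\in\mathcal S_\varepsilon}W(s)$.

**Lemma A.2.** *There are $T\le2M+1$ pairs of short vectors satisfying the constraint in (4) such that*
$$\sum_tN_s(u^t)N_s(v^t)\lesssim W_\varepsilon\quad\text{for all }s\in\mathcal S_\varepsilon. \tag{11}$$

**Proof.** Call the left side of (11) the cost. First fix $s$. Consider the convex hull of the vectors $(u_iv_i)_i$ with $u,v$ short and $N_s(u),N_s(v)\le1$. It is a symmetric convex body with polar $\{a:\|a\|_s'\le1\}$. By Lemma 3.2(i), its gauge at $(1,\dots,1)$ is at most $C_0^2W(s)$. Hence some finite family satisfying (4) has cost at most $C_0^2W(s)$ at this $s$.

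Next use the coordinates $\tau_i=s_i^2$, in which $\mathcal S_\varepsilon$ is compact and convex. The cost is a nonnegative combination of the functions $1$, $\sqrt{\tau_i}$ and $\sqrt{\tau_i\tau_j}$, so it is continuous and concave. Two families can be mixed by multiplying their first factors by $\lambda$ and $1-\lambda$ and concatenating them. This preserves (4) and mixes the costs linearly. Fan's minimax theorem [23] now gives one finite family with cost at most $2C_0^2W_\varepsilon$ for all $\tau$.

It remains to reduce the number of terms. Suppose $\varepsilon>0$. Let $g_t(\tau)$ be the cost of the $t$th pair at the tolerance $s_i^2=(\tau_i+\varepsilon^2)/2$, which again belongs to $\mathcal S_\varepsilon$. The function $g_t$ is concave and differentiable, and it is at least half the cost of that pair at $\tau$. Let $\tau^*$ maximize $g=\sum g_t$. Apply Carathéodory's theorem for cones to the vectors
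$$\big((u_i^tv_i^t)_i,\ g_t(\tau^*),\ \nabla g_t(\tau^*)\big)\in\mathbb R^{2M+1}.$$
Their sum equals a combination with weights $c_t\ge0$, at most $2M+1$ of which are nonzero. The pairs $(c_tu^t,v^t)$ satisfy (4), and concavity gives
$$\sum_tc_tg_t(\tau)\le g(\tau^*)+\nabla g(\tau^*)\cdot(\tau-\tau^*)\le g(\tau^*).$$
This proves (11). If $\varepsilon=0$, there is only one tolerance, and the same argument applies without the gradient. □

Every product estimator equals $Y^TAY/M$ for a symmetric matrix $A$ with unit diagonal. Let $\|A\|_F$ be its Frobenius norm. Under (A1), expansion of the quadratic form gives
$$E[(\hat V-V_M)^2]^{1/2}\lesssim\frac1M\big(|f^TAf|+\|Af\|+\|A\|_F\big). \tag{12}$$

**Lemma A.3.** *If $\varepsilon\ge M^{-1/4}$, the matrix of the estimator in Lemma A.2 satisfies*
$$|f^TAf|+\|Af\|+\|A\|_F\lesssim W_\varepsilon$$
*for every $f$ allowed by (A2).*

**Proof.** By (11), there is $\Gamma\lesssim W_\varepsilon$ such that $|g^TAg'|\le\Gamma$ whenever $g,g'\in F_s$ and $s\in\mathcal S_\varepsilon$. This bounds the first term.

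The set $\mathcal S_\varepsilon$ is convex and contains every $s\ge0$ with $\sum s_i^4\le1$. Let $f\in F_s$ and let $g$ be a Euclidean unit vector. Then $f/2$ and $g/2$ both lie in $F_{(s+|g|)/2}$. Hence $\|Af\|\le4\Gamma$.

The last bound is a case of the Hardy–Littlewood inequality for bilinear forms [24], and we include a proof. Let $A_i$ be the Euclidean norm of the $i$th row, and take $s_i=(A_i/\|A\|_F)^{1/2}$. Then $\sum s_i^4=1$. For all signs $\zeta_j$,
$$\sum_is_i\Big|\sum_jA_{ij}s_j\zeta_j\Big|\le\Gamma.$$
Put $\tilde A_i^2=\sum_{j:A_j\ge A_i}A_{ij}^2$. Averaging over the signs and using Khintchine's inequality, we get
$$\sqrt2\,\Gamma\ge\sum_is_i\Big(\sum_jA_{ij}^2s_j^2\Big)^{1/2}\ge\sum_is_i^2\tilde A_i\ge\frac{\sum_i\tilde A_i^2}{\|A\|_F}\ge\frac12\|A\|_F.$$
The final step uses the symmetry of $A$. □

### A.2. Proof of Theorem 2.2

Lemma A.1, Eq. (5), Lemma A.2 and Corollary 3.7 give
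$$\Omega_\varepsilon\lesssim b_\varepsilon\lesssim W_\varepsilon/M\lesssim\Omega_\varepsilon. \tag{13}$$
This proves (a). Part (b) follows from (12), Lemma A.3 and $R_\varepsilon\ge b_\varepsilon$. □

### A.3. Proof of Theorem 2.3

Singletons and (8) give the lower bound for $\Omega_0$. The upper bound follows from (13) and Lemma 3.4. The lower bound for $R_0$ is in Lemma A.1.

For the upper bound on $R_0$, use the estimator of Lemma A.2 with $\varepsilon=M^{-1/4}$. By Lemma A.3, it suffices to show that
$$W(s)\lesssim W(0)+MG(\kappa)+\sqrt M\quad\text{whenever }\sum s_i^4\le1. \tag{14}$$
Let $I=\{i:s_i>\eta_i\}$, so that $|I|\le\kappa$. Let $s'$ equal zero on $I$ and $s$ elsewhere. By (8) and Lemma 3.2(ii), $F_{s'}\subset CF_0$. Thus $\|\cdot\|_0\lesssim\|\cdot\|_{s'}$.

Take $\|a\|_s\le1$ and apply Theorem 3.6. Consider first the pieces whose balls contain no point indexed by $I$. Each has bounded norm $\|\cdot\|_{s'}$, and so does their sum, by Lemma 3.2(iii). They contribute at most $CW(0)$ to $\sum a_i$.

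There are at most $k\kappa$ other pieces, supported on a set $J$ of at most $k^2\kappa$ indices. By Lemma 3.4, they contribute at most
$$\sum_{i\in J}|a_i|\lesssim MG(\kappa)+\sum_is_i^2\le MG(\kappa)+\sqrt M.$$
This proves (14), and hence (6).

*Case (a).* We modify the nearest neighbor graph, in the spirit of [8]. The edges $\{i,N[i,1]\}$ cover all vertices, and a minimal covering subfamily is a disjoint union of stars. Divide the vertices of each star into groups $S$ of size two or three, and set
$$\hat V=\frac1M\sum_S\frac1{|S|-1}\sum_{i<j,\ i,j\in S}(Y_i-Y_j)^2.$$
This is a product estimator with variance $O(1/M)$. Bound each $|m(x_i)-m(x_j)|$ by passing through the center of the star. Each edge is used at most twice, so the bias is $O(M^{-1}\sum\eta_i^2)$. Both assertions now follow from (6) and Theorem 2.2(a).

*Case (b).* Here $\kappa\le M^{2/3}$, so $G(\kappa)\lesssim\kappa/M\le M^{-1/3}\lesssim\Omega_0$.

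*Case (c).* In the unit cube, $n_j\lesssim2^{jd}$. If $d\le4\gamma$, this gives $G(M)\lesssim M^{-1/2}$. If $d>4\gamma$, put $\eta=\min\eta_i$. Then $\kappa\le\eta^{-4}$ and
$$G(\kappa)\lesssim\frac{\kappa^{1-2\gamma/d}}M\le\frac{\eta^{-4+8\gamma/d}}M\le\eta^2\lesssim\Omega_0.\qquad\square$$

### A.4. Proof of Corollary 2.4

For a design $x$, let $\Psi(A,x)$ be the supremum over $f\in F_0$ of the bracket in (12). This function is continuous in $(A,x)$. By Lemmas A.3 and 3.4, its infimum over product estimators of width $k$ is at most $C(\sqrt M+MG(M))$.

Fix a dense sequence of such matrices and select the first one that comes within a factor of two of the infimum. This choice is measurable. Conditionally on the covariates, it estimates $M^{-1}\sum E[r_i^2|X_i]$ with root mean squared error $O(M^{-1/2}+G(M))$. By independence, this conditional target is within $M^{-1/2}$ of $V_M$ in $L^2$.

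Let $\rho=2^{-j}\ge M^{-1/d}$ and $L\ge1$. Count separately the cubes meeting $B(0,L)$ and the points outside that ball. Independence and Markov's inequality give
$$E[n_j^2]^{1/2}\le C(L/\rho)^d+c_1ML^{-\beta}+1.$$
With $L=(M\rho^d)^{1/(d+\beta)}$, this is at most $CM(M\rho^d)^{-\vartheta}$, where $\vartheta=\beta/(d+\beta)>\frac12$. For smaller $\rho$ use $n_j\le M$. Therefore
$$E[G(M)^2]^{1/2}\le CM^{-2\gamma/d}+CM^{-\vartheta}\sum_{\substack{\rho\text{ dyadic}\\M^{-1/d}\le\rho\le1}}\rho^{2\gamma-d\vartheta}.$$
The last term is $O(M^{-2\gamma/d})$ if $2\gamma<d\vartheta$. Otherwise it is $O(M^{-\vartheta}\log M)=O(M^{-1/2})$. □

### A.5. Proof of Theorem 2.5

Write $\nu=\nu(Z)$, and call the points of (7) with a given $g$ a cluster.

*Lower bound.* For a fixed $u\in L_e$, the vector equal to $h^\gamma t^eu$ on one cluster and zero elsewhere belongs to $CF_0$. For $e=\gamma$ this follows from (8). For $e\le q$, write $u=\pi|_Z$ with $\deg\pi\le e$, and use the function
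$$h^\gamma t^e\pi(y/t)\chi(y),\qquad y=x/h-g.$$
Here $\chi$ is a fixed smooth cutoff, equal to one on $B(0,1/8)$ and supported in $B(0,1/2)$.

Choose a diagonal $D\in\mathcal K_\nu$ with positive trace. It is a fixed sum of matrices $uv^T$ with $e+e'\le\nu$. The diagonal of $h^{2\gamma}t^\nu D$, placed on one cluster, therefore has bounded norm $\|\cdot\|_0$. Summing over the clusters with Lemma 3.2(iii) gives $W(0)\gtrsim Mh^{2\gamma}t^\nu$. Now apply (13) and Lemma A.1.

*Upper bound.* In the span of the matrices $uv^T$ with $e+e'<\nu$, every diagonal matrix has trace zero. On this span the trace is therefore a linear function of the off-diagonal entries. Equivalently, there is a matrix $A_0$ with unit diagonal such that
$$u^TA_0v=0\qquad(u\in L_e,\ v\in L_{e'},\ e+e'<\nu). \tag{15}$$

For each $g$, choose two disjoint cubical blocks of $(q+1)^d$ grid nodes that exclude $g$ and lie within bounded distance of it. This is possible because $n\ge3(q+1)$. On each block, interpolate the responses at the points $h(g'+tz_1)$ by a polynomial of degree at most $q$ in each coordinate. Subtract the two polynomials from the responses of cluster $g$, obtaining $\xi_g,\xi_g'\in\mathbb R^\ell$. Set
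$$\hat V=\frac1M\sum_g\xi_g^TA_0\xi_g'.$$
By disjointness, this satisfies (4). Its coefficients are bounded and each response occurs in boundedly many terms, so its variance is $O(1/M)$.

The interpolation reproduces $\mathcal P$ and has bounded coefficients after rescaling by $h$. On $B(hg,h)$, the interpolation error of $m$ thus has derivatives $O(h^{\gamma-|\alpha|})$ for $|\alpha|\le q$, and its derivatives of order $q$ have bounded Hölder seminorm. Taylor expansion at $hg$ gives
$$E\xi_g=h^\gamma\sum_{e\in\{0,\dots,q,\gamma\}}t^eu_e$$
with bounded $u_e\in L_e$. The same holds for $E\xi_g'$. By (5) and (15), the bias is $O(h^{2\gamma}t^\nu)$. □

### A.6. Proof of the claims in Example 2.6

The algebra below is the classical self-association of six points on a conic; see [25]. Both $L_1$ and $L_1^\perp$ have dimension three. Any four of the points support a vector $u\in L_1^\perp$ with four nonzero entries.

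If a diagonal matrix $D$ lies in $\mathcal K_2$, then $Du$ is constant for each such $u$. Since $Du$ has two zero entries, it vanishes. Hence $D=0$, and so $\nu(Z)\ge3$.

Next, $D\in\mathcal K_3$ if and only if $DL_1^\perp\subset L_1$. Suppose that such a diagonal matrix has $D_i\ne0$ and $D_j=0$. Choose the support of $u$ to contain $i$ and $j$. Then $Du$ is a nonzero affine function with three zeros in $Z$, which is impossible. A nonzero $D$ is therefore invertible, and $D^{-1}L_1=L_1^\perp$. It follows that $\sum_i\pi(z_i)/D_i=0$ for every quadratic $\pi$ on the plane. The evaluation map from the six-dimensional space of quadratics to $\mathbb R^6$ is then singular, so $Z$ lies on a conic. Off a conic, therefore, $\nu(Z)=4$.

On the parabola, $L_1$ consists of the quadratics in $y$. Put $D_i=\prod_{j\ne i}(y_i-y_j)$, that is,
$$D=\operatorname{diag}(-144,\ 30,\ -16,\ 18,\ -48,\ 720).$$
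Fifth divided differences annihilate polynomials of degree four, so $D^{-1}L_1=L_1^\perp$. Since $\operatorname{tr}D=560$, we have $\nu(Z)=3$.

Finally, fix a basis $u^1,u^2,u^3$ of $L_1$. For positive semidefinite $6\times6$ matrices define
$$J(A')=\sum_i|A_{ii}'-1|+\sum_l(u^l)^TA'u^l.$$
If $J(A')=0$, then $A'$ has unit diagonal and range in $L_1^\perp$. This would give $560=\operatorname{tr}(DA')=0$. As $J$ is continuous and has compact sublevel sets on the cone, $J\ge c>0$.

Apply this to the diagonal blocks $A_{gg}$ of a positive semidefinite $A$. There are two possibilities. If $\sum_i|A_{ii}-1|\gtrsim M$, then $f=0$ and suitable variances in $\{0,1\}$ give a bias of constant order. Otherwise $\sum_g(u^l)^TA_{gg}u^l\gtrsim M$ for some $l$. In that case take zero noise, and let $f$ equal $\pm ch^2tu^l$ on each cluster, with independent random signs. For small $c$ this vector lies in $F_0$, by Appendix A.5 and Lemma 3.2(ii). Its average bias is at least a constant multiple of $h^4t^2$. □
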